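# THE BEST ORDER IN A FAMILY OF TWO–STEP STEFFENSEN–TYPE METHODS FOR GENERALIZED EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hilout's two–step methods for $0\in f(x)+G(x)$ are indexed by two contractions $g_1,g_2$ that fix the solution. They have order at least $1+p$ when the divided difference of $f$ is $p$–Hölder. We find the largest exponent that can be guaranteed in the one–iteration error estimate when $g_1,g_2$ are chosen optimally for each problem. Under Aubin continuity it is $(1+p)^2$. Under strong regularity with $p<1$, it is $p+p^2+1/(1-p)$ over Hilbert and finite dimensional spaces, and $(1+p)/(1-p)$ on the real line. For $p=1$, strong regularity permits termination in one iteration, whereas an Aubin continuous problem with polynomial $f$ admits no order above four. The obstructions are topological.

**AMS Subject Classification:** 47H04, 49J53, 65J15, 65K10

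**Key Words:** Steffensen's method, generalized equation, optimal order, Aubin continuity, strong regularity, divided difference

## 1. Introduction

Nonlinear systems, variational inequalities and optimality conditions are instances of the inclusion
$$0\in f(x)+G(x).\tag{1}$$
Here $X,Y$ are Banach spaces, $f:X\to Y$ is continuous and $G:X\rightrightarrows Y$ has closed graph. To approximate a solution $x^*$, Hilout [7] introduced the methods
$$\begin{cases}0\in f(x_k)+[g_1(x_k),g_2(x_k);f](y_k-x_k)+G(y_k),\\ 0\in f(y_k)+[g_1(x_k),g_2(x_k);f](x_{k+1}-y_k)+G(x_{k+1}),\end{cases}\tag{2}$$
where $g_1,g_2$ are arbitrary contractions fixing $x^*$. He assumes a $p$–Hölder divided difference, Aubin continuity of $(f+G)^{-1}$ and a smallness condition. His theorem gives, from every $x_0$ near $x^*$, a sequence such that
$$\|x_{k+1}-x^*\|\le C\|x_k-x^*\|^q\tag{3}$$
with $q=1+p$.

For equations, the family is due to Amat and Busquier [1]. Argyros and Hilout [2] refine the error bounds and the radius of convergence of (2). Păvăloiu [10] expresses the orders of one–step Aitken–Steffensen methods through those of the auxiliary maps. The idea of raising the order by a good choice of nodes goes back at least to Traub [12]. The Kung–Traub bound, proved by Colbrook [4], limits the order in terms of the number of evaluations. It does not apply to (2), since the work hidden in $g_1,g_2$ is unrestricted.

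In this paper we ask how large $q$ can be for the best member of the family. The maps $g_i$ may be designed with full knowledge of $f$, $G$ and $x^*$, so our negative results cover every way of computing them. The answers are as follows.

| Class of problems | Best guaranteed order, $0<p<1$ | $p=1$ |
|---|---|---|
| Aubin continuous | $(1+p)^2$ | $4$ |
| Strongly regular, $X$ Hilbert or finite dimensional | $p+p^2+\frac1{1-p}$ | termination |
| Strongly regular, $X=\mathbb R$ | $\frac{1+p}{1-p}$ | termination |

For $p=1/2$ these orders are $9/4$, $11/4$ and $3$, against $3/2$ in [7]. Thus Aubin continuity and strong regularity, which give the same order for Newton's method [6], give different optimal orders here. We know of no earlier ceiling on the order that is valid for all $g_1,g_2$.

The second step of (2) is exact if the nodes are $x^*$ and $y_k$. But $y_k$ depends on the nodes, and the nodes must be continuous in $x_k$. Under Aubin continuity, the possible values of $y_k$ can be permuted when $x_k$ describes a loop. Under strong regularity, the relation "$g_2(x_k)=y_k$" can have folds of size $\|x_k-x^*\|^{1/(1-p)}$. The absence of continuous roots was used for lower bounds of another kind by Smale [11].

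Section 2 contains the definitions, four lemmas and a normal form. Section 3 contains the main theorem and its proof, and ends with the polynomial example.

## 2. Preliminaries

We write $B_r(x)$ for the closed ball and put $B_r=B_r(0)$. The space $\mathbb C$ is regarded as the Euclidean plane.

**Definition 1.** Let $F:X\rightrightarrows Y$ and $0\in F(x^*)$. The map $F^{-1}$ is *Aubin continuous* around $(0,x^*)$, with modulus $M$, if
$$\operatorname{dist}(x,F^{-1}(w'))\le M\|w-w'\|$$
for all $w,w'$ near $0$ and all $x\in F^{-1}(w)$ near $x^*$. The map $F$ is *strongly regular* at $x^*$ if, for some neighborhood $U$ of $x^*$, the map $w\mapsto F^{-1}(w)\cap U$ is single–valued and Lipschitz near $0$.

**Definition 2.** A *$(\nu,p)$–Hölder divided difference* of $f$ on an open set $V$ is a family of bounded linear operators $[u,v;f]$, $u,v\in V$, such that $[u,v;f](v-u)=f(v)-f(u)$ and
$$\|[u,v;f]-[u',v';f]\|\le\nu(\|u-u'\|^p+\|v-v'\|^p).$$

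For $p>0$ this implies that $f$ is $C^1$ and $[u,u;f]=\nabla f(u)$. Conversely, if $\nabla f$ is $p$–Hölder on a convex set, then
$$[u,v;f]=\int_0^1\nabla f(u+\tau(v-u))\,d\tau\tag{4}$$
is such a divided difference. All our examples use (4).

The first lemma is the theorem of Lyusternik–Graves and Robinson. The second is Kirszbraun's theorem, combined in finite dimension with the equivalence of norms.

**Lemma 3.** (see [6, Chapter 5]) *Let $F$ have closed graph and $0\in F(x^*)$. Let $\varphi$ be $C^1$ near $x^*$, with $\varphi(x^*)=0$ and $\nabla\varphi(x^*)=0$. Then each property in Definition 1 holds for $F$ if and only if it holds for $\varphi+F$.*

**Lemma 4.** (see [3, Chapter 1]) *If $X$ is a Hilbert space or is finite dimensional, there is $\Lambda\ge1$ such that every $L$–Lipschitz map from a subset of $X$ into $X$ has a $\Lambda L$–Lipschitz extension to $X$.*

The next two lemmas serve in the counterexamples.

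**Lemma 5.** *Let $\xi:[-K,K]\to\mathbb R$ be continuous, with $|\xi(\sigma)-\sigma|\le K-3$. Then there is $\sigma$ such that $\xi(\sigma)\in\{1,2\}$ and $|\xi(\sigma)+\sigma|\ge1/2$.*

*Proof.* Since $\xi(-K)\le-3$ and $\xi(K)\ge3$, there are $\sigma_1<\sigma_2$ with $\xi(\sigma_j)=j$. The values of $\xi(\sigma)+\sigma$ at these points differ by more than $1$. □

Fix smooth nondecreasing functions $\gamma_1,\gamma_2,\gamma_3$ on $\mathbb R$, vanishing at $0$, whose derivatives are supported in $[\frac18,\frac14]$, $[\frac14,\frac12]$ and $[\frac12,2]$ respectively. We require that $\gamma_1(1)=\gamma_2(1)=1$ and that $\gamma_3(t)=t$ near $1$. Put $\gamma=(\gamma_1,\gamma_2,\gamma_3)$.

**Lemma 6.** *There are $c,C>0$ with the following property. If $s\le t$, $|\tau-1|\le c$ and $\theta:=\|[s,t;\gamma]-\gamma(\tau)/\tau\|\le c$, then $|s|+|t-\tau|\le C\theta$.*

*Proof.* For small $c$ we have $\gamma(\tau)/\tau=(1/\tau,1/\tau,1)$. Hence $[s,t;\gamma_1]$ and $[s,t;\gamma_3]$ are positive, which forces $s<1/4$ and $t>1/2$. Therefore
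$$[s,t;\gamma_2]=\frac1{t-s},\qquad [s,t;\gamma_3]=\frac{\gamma_3(t)}{t-s}.$$
This gives $t-s=\tau+O(\theta)$ and then $\gamma_3(t)=\tau+O(\theta)$. As $\gamma_3$ is monotone and is the identity near $1$, we get $t=\tau+O(\theta)$, and so $s=O(\theta)$. □

We consider the following assumptions on a neighborhood $V$ of $x^*$, which may be shrunk when necessary.

- $(\mathcal H0)$ The maps $g_1,g_2$ are Lipschitz on $V$ with constants less than $1$, and $g_i(x^*)=x^*$.
- $(\mathcal H1)$ The divided difference is $(\nu,p)$–Hölder on $V$, with $\nu>0$ and $0<p\le1$.
- $(\mathcal H2)$ The map $(f+G)^{-1}$ is Aubin continuous around $(0,x^*)$ with modulus $M$.
- $(\mathcal H2')$ The map $f+G$ is strongly regular at $x^*$.
- $(\mathcal H3)$ $\|[u,v;f]\|\le\kappa$ on $V\times V$, and $M\kappa<1$.

Apart from the stronger condition $(\mathcal H2')$, these are the assumptions of [7] with $p>0$.

**Definition 7.** A pair $(g_1,g_2)$ satisfying $(\mathcal H0)$ is *admissible*. It has *order* $q>1$ if there are $C,\delta>0$ such that every $x_0\in B_\delta(x^*)$ starts at least one sequence satisfying (2) and (3).

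Since $q>1$, this is equivalent to requiring (3) for $k=0$ only.

The method (2) is unchanged if an affine map is transferred from $f$ to $G$ and its linear part is subtracted from the divided difference. We may therefore assume that
$$x^*=0,\qquad f(0)=0,\qquad [0,0;f]=0.\tag{5}$$
Then $\|[u,v;f]\|\le\nu(\|u\|^p+\|v\|^p)$ and $\|f(x)\|\le\nu\|x\|^{1+p}$.

Put $H=G^{-1}$. By Lemma 3, conditions $(\mathcal H2)$ and $(\mathcal H2')$ are equivalent to the same conditions on $G$ alone. We keep the letter $M$ for a positive modulus of $H$. A problem that has the form (5) and satisfies $(\mathcal H1)$ and $(\mathcal H2)$ also satisfies $(\mathcal H3)$ on a small $V$. One iteration $x\mapsto y\mapsto x^+$ now reads
$$y\in H(Ax-f(x)-Ay),\qquad x^+\in H(Ay-f(y)-Ax^+),\tag{6}$$
where $A=[g_1(x),g_2(x);f]$.

Our examples are assembled from series $\sum\varphi_k$. Each $\varphi_k$ vanishes near $0$, and the gradients have pairwise disjoint supports, summable supremum norms and $p$–Hölder constants at most $L$. The sum vanishes at $0$ together with its gradient. That gradient has Hölder constant at most $2L$, since at most two terms contribute at any two given points. We also use that the rescaling $\varphi\mapsto r^{1+p}\varphi(\cdot/r)$ preserves the Hölder constant of the gradient.

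## 3. Convergence Analysis

For $0<p<1$ put
$$q_*=p+p^2+\frac1{1-p}.$$

**Theorem 8.** *(i) Let $0<p\le1$. Every problem satisfying $(\mathcal H1)$ and $(\mathcal H2)$ has an admissible pair of order $(1+p)^2$. For one such problem, with $X=Y=\mathbb R^2$, no admissible pair has a larger order.*

*(ii) Let $0<p<1$. Every problem satisfying $(\mathcal H1)$ and $(\mathcal H2')$, with $X$ Hilbert or finite dimensional, has an admissible pair of order $q_*$. For one such problem, an equation $x+f(x)=0$ in $\mathbb R^{11}$, no admissible pair has a larger order.*

*For another such problem, with $X=\mathbb R^2$ and $Y=\mathbb R^{11}$, the R–order is limited as well. For every admissible pair there are starting points arbitrarily close to $x^*$ whose sequence (2) is unique, converges to $x^*$ without reaching it, and satisfies*
$$\limsup_{k\to\infty}\Big(\log\frac1{\|x_k-x^*\|}\Big)^{1/k}\le q_*.\tag{7}$$

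*(iii) Let $0<p<1$. Every problem satisfying $(\mathcal H1)$ and $(\mathcal H2')$ with $X=\mathbb R$ has an admissible pair of order $(1+p)/(1-p)$. For one such problem, a scalar equation, no admissible pair has a larger order.*

*(iv) Let $p=1$. Every problem satisfying $(\mathcal H1)$ and $(\mathcal H2')$ has an admissible pair for which (2) admits $x_1=x^*$ for all $x_0$ near $x^*$.*

*All the counterexamples also satisfy $(\mathcal H3)$.*

We divide the proof into four propositions. The first constructs the nodes in the strongly regular case, and the other three provide the counterexamples.

**Proposition 9.** *Assume $(\mathcal H1)$, $(\mathcal H2')$ and (5). In each case below there is an admissible pair, with $g_1\equiv0$, for which (6) has a solution with the stated property for all small $x$:*

*(a) $x^+=0$, if $p=1$;*

*(b) $\|x^+\|=O(\|x\|^{q_*})$, if $p<1$ and $X$ is Hilbert or finite dimensional;*

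*(c) $|x^+|=O(|x|^{(1+p)/(1-p)})$, if $p<1$ and $X=\mathbb R$.*

*Proof of Proposition 9.* Replace $H$ by its single–valued $M$–Lipschitz localization. For $M\|A\|\le1/2$ and small $w$, the contraction principle gives a unique solution $S(A,w)$ of $z=H(w-Az)$ in $B_{2M\|w\|}$. Subtracting two such equations yields
$$\|S(A,w)-S(A',w')\|\le2M\big(\|w-w'\|+\|A-A'\|\,\|S(A',w')\|\big).$$

For $\|u\|\le\|x\|\le\delta$, put
$$A_u=[0,u;f],\qquad\Phi(x,u)=S(A_u,A_ux-f(x)).$$
Thus $\Phi(x,u)$ is the point $y$ produced by the nodes $0$ and $u$. For small $\delta$,
$$\|\Phi(x,u)\|\le4M\nu\|x\|^{1+p}\le\|x\|.\tag{8}$$
The vectors $A_ux-f(x)$ and $A_{u'}x'-f(x')$ differ in norm by at most $3\nu\delta^p\|x-x'\|+\|A_u-A_{u'}\|\|x'\|$. Let $\mu=1/(8\Lambda)$, with $\Lambda=1$ in case (a), and require $6M\nu\delta^p\le\mu$. By (8) and symmetry,
$$\|\Phi(x,u)-\Phi(x',u')\|\le\mu\|x-x'\|+4M\min\{\|x\|,\|x'\|\}\,\|A_u-A_{u'}\|.\tag{9}$$

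Since $A_uu=f(u)$, we have $A_uy-f(y)=(A_u-[u,y;f])(y-u)$. The second step therefore gives
$$\|x^+\|\le2M\nu\big(\|u\|^p+\|y-u\|^p\big)\|y-u\|.\tag{10}$$

(a) Here $4M\nu\delta\le1/2$. By (8) and (9), $\Phi(x,\cdot)$ is a contraction of $B_{\|x\|}$, and its fixed point $g_2(x)$ is $2\mu$–Lipschitz in $x$. Then $y=g_2(x)$, and (10) gives $x^+=0$.

(b) Put $h(x)=(8M\nu\|x\|)^{1/(1-p)}$, and shrink $\delta$ so that $h(x)\le\mu\|x\|/3$ on $B_\delta$. For $s\ge0$,
$$4M\nu\|x\|s^p=\tfrac12h(x)^{1-p}s^p\le\tfrac12(h(x)+s).$$
Hence (9) implies
$$\|\Phi(x,u)-\Phi(x',u')\|\le\mu\|x-x'\|+\tfrac12\|u-u'\|+\tfrac12h(x).\tag{11}$$
The distances $d_j$ between successive iterates of $\Phi(x,\cdot)$ satisfy $d_{j+1}\le(d_j+h(x))/2$. So we can choose $u(x)\in B_{\|x\|}$ with
$$\|u(x)-\Phi(x,u(x))\|\le2h(x).\tag{12}$$
By (11), any such choice satisfies
$$\|u(x)-u(x')\|\le2\mu\|x-x'\|+5\big(h(x)+h(x')\big).\tag{13}$$

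We now restrict $u$ to a net and extend it, a standard device in Lipschitz approximation [3, Chapter 2]. Let $Z\subset B_\delta$ be any set that contains $0$ and on which $u$ is $2\mu$–Lipschitz. For (b), $Z=\{0\}$ suffices. By Zorn's lemma there is a maximal set $E\subset B_\delta\setminus Z$ such that
$$\mu\|x-x'\|\ge h(x)+h(x')\qquad(x\in E,\ x'\in E\cup Z,\ x'\ne x).$$
By (13), $u$ is $7\mu$–Lipschitz on $E\cup Z$. Lemma 4 extends this restriction to a $\frac78$–Lipschitz map $g_2$ with $g_2(0)=0$.

If $x\in B_\delta\setminus(E\cup Z)$, maximality gives $x'\in E\cup Z$ with $\mu\|x-x'\|<h(x)+h(x')$. Then $\|x-x'\|\le(\|x\|+\|x'\|)/3$, so $\|x'\|\le2\|x\|$. Thus $h(x')$ and $\|x-x'\|$ are $O(h(x))$. Using $g_2(x')=u(x')$ and (13), we obtain on all of $B_\delta$
$$\|g_2(x)-u(x)\|=O(h(x)).\tag{14}$$

By (11), (12) and (14), the point $y=\Phi(x,g_2(x))$ satisfies $\|y-g_2(x)\|=O(h(x))$. Since $h(x)=O(\|x\|^{1+p})$, inequality (8) gives $\|g_2(x)\|=O(\|x\|^{1+p})$. Now (10) yields
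$$\|x^+\|=O\big(\|x\|^{p(1+p)}h(x)\big)=O(\|x\|^{q_*}).$$

(c) By the intermediate value theorem we may take $u(x)=\Phi(x,u(x))$ exactly. The identity
$$(A_u-A_{u'})u=([u',u;f]-A_{u'})(u-u')$$
shows, in dimension one, that
$$\|A_u-A_{u'}\|\le3\nu|u|^{p-1}|u-u'|\qquad(u\ne0,\ |u'|\le|u|).$$
Let $Z=\{x\in B_\delta:|u(x)|\ge3^{1/(1-p)}h(x)\}$. For $x,x'\in Z$, with $u=u(x)$ and $u'=u(x')$, the last term in (9) is then at most $|u-u'|/2$. So $u$ is $2\mu$–Lipschitz on $Z$.

Construct $g_2$ as in (b) with this $Z$. On $Z$ we have $y=g_2(x)$ and $x^+=0$. Outside $Z$, both $g_2(x)$ and $y-g_2(x)$ are $O(h(x))$, and (10) gives $x^+=O(h(x)^{1+p})$. □

From now on we use only two properties of an admissible pair:
$$g_i\text{ is continuous near }0,\qquad\|g_i(x)\|\le\alpha\|x\|\quad\text{for some }\alpha\in[\tfrac12,1).\tag{15}$$
The examples do not depend on $\alpha$. We write $u=g_1(x)$ and $v=g_2(x)$.

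**Proposition 10.** *Let $0<p\le1$. There is a problem on $\mathbb C$ satisfying $(\mathcal H1)$, $(\mathcal H2)$ and (5) with the following property. For every pair satisfying (15), there are points $x\neq0$ tending to $0$ at which all solutions of (6) satisfy*
$$|x^+|\ge(1-o(1))\big((1-\alpha)|x|\big)^{(1+p)^2}.$$

*Proof of Proposition 10.* Let $G(z)=z^2/|z|$ and $G(0)=0$. This is the standard noninjective Lipschitz quotient map of the plane (see [8]). Its inverse
$$H(\rho e^{i\theta})=\{\pm\rho e^{i\theta/2}\}$$
preserves the modulus and is $1$–Lipschitz for the Hausdorff distance.

Take a small $r_1>0$ and put $r_{k+1}=r_k^3$. Let $\chi$ be smooth, equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. Define
$$f(z)=-\sum_k\chi\Big(\frac{|z|}{r_k}\Big)(|z|-r_k)_+^{1+p}\frac z{|z|}+\sum_k\Big[\chi\Big(\frac{|z|}{r_k^{1+p}}\Big)-\chi\Big(\frac{|z|}{r_{k+1}}\Big)\Big]|z|^{1+p}.$$
Both series are of the kind described in Section 2. So $(\mathcal H1)$, $(\mathcal H2)$ and (5) hold.

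Write $r=r_k$ and let $k\to\infty$. The function $f$ vanishes for $3r^{1+p}\le|z|\le r$, and
$$f(z)=|z|^{1+p}\qquad\text{for }3r^3\le|z|\le2r^{1+p}.\tag{16}$$
Consider the circle $x=(r/\alpha)e^{i\theta}$, $0\le\theta\le2\pi$, and put $\rho=((1-\alpha)|x|)^{1+p}\le r^{1+p}$. On this circle $f(x)=-\rho e^{i\theta}$. The nodes lie in $B_r$, so $\|A\|=O(\rho^p)$. Since $r\rho^{p-1}=O(r^{p^2})$, we have, uniformly in $\theta$,
$$w(\theta):=Ax-f(x)=\rho\,(e^{i\theta}+o(1)).$$

Thus $w$ winds once around $0$. There is a continuous choice $\eta(\theta)\in H(w(\theta))$, and it satisfies $\eta(2\pi)=-\eta(0)$. The real–linear operator $A$ is continuous and periodic in $\theta$. Hence $\operatorname{Re}(A\eta)$ takes opposite values at $0$ and $2\pi$, and so it vanishes somewhere. Fix such a $\theta$.

Any $y\in H(w-Ay)$ has $|y|=\rho(1+o(1))$ and lies within $|Ay|$ of $\eta$ or of $-\eta$. In either case
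$$|\operatorname{Re}(Ay)|\le\|A\|^2|y|=O(\rho^{1+2p}).$$
By (16), $f(y)=|y|^{1+p}$. Consequently every $x^+$ satisfies
$$(1+\|A\|)|x^+|\ge|\operatorname{Re}(Ay-f(y))|\ge(1-o(1))\rho^{1+p}.\qquad\square$$

The strongly regular examples share their scales. Let $0<p<1$, take $r_1>0$ small, and put
$$\varepsilon_k=\frac1{\log(1/r_k)},\qquad\rho_k=(\varepsilon_kr_k)^{1+p},\qquad h_k=r_k^{1/(1-p)},\qquad r_{k+1}=\varepsilon_k\rho_k^ph_k.$$
We drop the index $k$ and write $r_+=r_{k+1}$. As $k\to\infty$, we have $\rho=r^{1+p+o(1)}$ and $r_+=r^{q_*+o(1)}$. Moreover,
$$rh^p=h,\qquad r_+\ll h\ll\rho\ll r,\qquad r\rho^p\ll\rho,\qquad\rho r_+^p\ll r_+,\tag{17}$$
where $a\ll b$ means $a=o(b)$. The last relation holds because $(1-p)q_*=1+p-p^3<1+p$.

Fix a smooth function $\psi$ with compact support in $(0,3)$, such that $\psi(s)=2s^2$ on $[\frac14,2]$. Fix smooth functions $\lambda_1,\lambda_2$ supported in $(-1,1)$, such that $\lambda_1(s)=s$ and $\lambda_2(s)=1$ for $|s|\le\frac12$. Put
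$$D_i(t)=\rho\,\lambda_i\Big(\frac{t-r}{\varepsilon r}\Big),\qquad t(\sigma)=r+\varepsilon r\,\frac{\sigma h}{\rho}\qquad(|\sigma|\le K),$$
where the constant $K$ will be independent of $k$. For large $k$,
$$D_1(t(\sigma))=\sigma h,\qquad D_2(t(\sigma))=\rho,\qquad t(\sigma)\sim r,\qquad\alpha\,t(\sigma)<(1-\varepsilon)r.\tag{18}$$
By the last inequality, the terms $D_i$ do not contribute to $A$ at the starting points used below. All estimates are uniform in $\sigma$.

**Proposition 11.** *Let $0<p<1$. There is a scalar equation $x+f(x)=0$ satisfying $(\mathcal H1)$, $(\mathcal H2')$ and (5) with the following property. For every pair satisfying (15), there are points $x\ne0$ tending to $0$ at which $|x^+|\ge\frac13|x|^{(1+p)/(1-p)}$.*

*Proof of Proposition 11.* Take $G(x)=x$ and $f=\sum f_k$, where
$$f_k(z)=h^{1+p}\psi(z/h)-D_1(z).$$
The assumptions hold by Section 2. For large $k$, the terms of index less than $k$ vanish on $B_{2r}$. The terms of index greater than $k$ have total derivative $O(r_+^p)=o(h^p)$.

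Let $x=t(\sigma)$. By (18), $A=h^pa$ with $|a|\le\|\psi'\|_\infty+1$. The first step is $(1+A)y=Ax-f(x)$. By (17) and (18) it gives
$$\xi:=y/h=\sigma+a+o(1).$$
The function $\xi$ is continuous in $\sigma$. Lemma 5, with $K=\|\psi'\|_\infty+5$, provides $\sigma$ such that $\xi\in\{1,2\}$ and $|a-2\xi|\ge\frac12-o(1)$. At this point
$$(1+A)x^+=Ay-f(y)=h^{1+p}\big(\xi(a-2\xi)+o(1)\big).$$
Since $h\sim|x|^{1/(1-p)}$, the assertion follows. □

In higher dimension we place the fold at distance $\rho$ from the solution rather than at distance $h$. Additional components of $f$ will force the nodes to pass through it.

Fix a smooth function $\omega$ supported in $[\frac14,1]$, with $\int\tau\omega(\tau)\,d\tau=\frac12$. For $z=(z_1,z_2)\in\mathbb R^2$ put
$$b(z)=h^{1+p}\psi(z_1/h)\,\omega(z_2/\rho),\qquad\ell_j(z)=z_2+jz_1\quad(j=-1,0,1).$$
Define $F=\sum F_k:\mathbb R^2\to\mathbb R^{11}$ by
$$F_k(z)=\Big(b(z)-D_1(z_1),\ -D_2(z_1),\ \big(\rho^{1+p}\gamma(\ell_j(z)/\rho)\big)_{j=-1,0,1}\Big).$$
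Since $h\le\rho$, the functions $h^{-1-p}b(h\,\cdot)$ are bounded in $C^2$. Each component of $F$ is thus a sum of at most two series of the kind described in Section 2.

We consider two problems, with the Euclidean norm on $X$.

**(P1)** $X=Y=\mathbb R^{11}$, $f(z)=F(z_1,z_2)$, and $G$ is the identity.

**(P2)** $X=\mathbb R^2$, $Y=\mathbb R^{11}$, $f=F$, and $G^{-1}(w)=\{\Gamma(N(w))\}$.

Here $N$ is the norm
$$N(w)=\max\{|w_1+w_2|,|w_1|,|w_3|,\dots,|w_{11}|\}.$$
The curve $\Gamma:[0,\infty)\to\mathbb R^2$ equals $(t,0)$ outside the intervals $[\rho_k/4,4\rho_k]$. On each such interval it interpolates linearly the values
$$\Gamma(\tfrac\rho4)=(\tfrac\rho4,0),\quad\Gamma(\tfrac\rho2)=(-\tfrac\rho2,\rho),\quad\Gamma(\tfrac{3\rho}2)=(\tfrac\rho2,\rho),\quad\Gamma(4\rho)=(4\rho,0).$$
In particular, $\Gamma(\rho+s)=(s,\rho)$ for $|s|\le\rho/2$.

In both problems $H$ is single–valued and globally Lipschitz, and $\|H(w)\|$ lies between two positive multiples of $\|w\|$. Hence $(\mathcal H1)$, $(\mathcal H2')$ and (5) hold. For small $x$, the solution $(y,x^+)$ of (6) is unique and depends continuously on $x$.

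**Proposition 12.** *In (P1) and (P2), for every pair satisfying (15), there are points $x^{(k)}=t_ke_1$ with $t_k\sim r_k$ such that $\|(x^{(k)})^+\|/r_{k+1}\to\infty$. Here $e_1$ is the first coordinate vector.*

*Proof of Proposition 12.* For large $k$ we have on $B_{2r}$
$$F=F_k+\widetilde F,\qquad\widetilde F(0)=0,\qquad\|\nabla\widetilde F\|=O(r_+^p).\tag{19}$$

Let $x=t(\sigma)e_1$. By (18) and (19), $\|A\|=O(\rho^p)$. Relations (17) give $\|Ax-f(x)\|=O(\rho)$, and hence $\|y\|=O(\rho)$. Only the first two coordinates of $u,v,y$ enter $f$ and $A$, so in (P1) we retain only these.

The first row of $A$ is $[u,v;b]+O(r_+^p)=O(h^p)$, and the second row is $O(r_+^p)$. Put
$$a=h^{-p}[u,v;b]e_1,\qquad\text{so that}\quad|a|\le\|\psi'\|_\infty\|\omega\|_\infty.$$
Both $rr_+^p$ and $\rho h^p$ are $o(h)$, and $b(x)=0$. Hence the vector $w=Ax-f(x)-Ay$ satisfies
$$w_1=h(\sigma+a+o(1)),\qquad w_2=\rho+o(h),\qquad w_i=o(\rho)\quad(i\ge3).$$
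In particular $N(w)=w_1+w_2$. In both problems, therefore,
$$y=(h\xi,\ \rho+o(h)),\qquad\xi=\sigma+a+o(1).\tag{20}$$
Lemma 5, with $K=\|\psi'\|_\infty\|\omega\|_\infty+4$, provides $\sigma$ for which
$$\xi\in\{1,2\},\qquad|a-2\xi|\ge\tfrac12-o(1).\tag{21}$$
Let $x^{(k)}$ be the corresponding point, and put $R=Ay-f(y)$. Since $x^+=H(R-Ax^+)$, the norms of $x^+$ and $R$ are comparable. It remains to show that $\|R\|/r_+\to\infty$.

Suppose instead that $R=O(r_+)$ along a subsequence. By (20), $\tau_j:=\ell_j(y)/\rho\to1$. By (19), the block of $R$ with index $j$ equals
$$\rho^{1+p}\tau_j\Big(\big[\ell_j(u)/\rho,\ \ell_j(v)/\rho;\ \gamma\big]-\frac{\gamma(\tau_j)}{\tau_j}\Big)+O(\rho r_+^p).$$
By (17), the expression in parentheses is $O(r_+/\rho^{1+p})=O(\varepsilon h/\rho)$. Lemma 6 shows that, for each $j$, the numbers $\ell_j(u),\ell_j(v)$ are within $o(h)$ of $0,\ell_j(y)$ in some order.

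The divided difference (4) is symmetric, so we may assume $\ell_0(u)=o(h)$. Each of $\ell_{\pm1}(u)$ is either $o(h)$ or $\rho(1+o(1))$. Their sum is $2\ell_0(u)$, so both are $o(h)$. It follows that
$$u=o(h),\qquad v=y+o(h).$$
Substituting this and (20) in the definition of $a$, we find
$$a=\int_0^1\psi'(\tau\xi)\,\omega(\tau)\,d\tau+o(1)=2\xi+o(1).$$
The last equality holds because $\tau\xi\in[\frac14,2]$ on the support of $\omega$. This contradicts (21). □

*Proof of Theorem 8.* For the positive part of (i), take $g_1=g_2\equiv0$ in the normal form, so that $A=0$. By Aubin continuity we can choose $y\in H(-f(x))$ and $x^+\in H(-f(y))$ with
$$\|y\|\le2M\nu\|x\|^{1+p},\qquad\|x^+\|\le2M\nu\|y\|^{1+p}.$$
This gives order $(1+p)^2$. The other positive statements are contained in Proposition 9.

Propositions 10 and 11 give the negative statements in (i) and (iii). Proposition 12 for (P1), together with $r_{k+1}=r_k^{q_*+o(1)}$, gives the first negative statement in (ii).

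It remains to prove (7) for (P2). If $x=\Gamma(t)$, then $x^+=\Gamma(T(t))$, where
$$T(t)=N(Ay-f(y)-Ax^+).$$
For small $t$ the function $T$ is continuous and is $O(t^{1+p})$, so $0\le T(t)\le t/2$. Since $t_ke_1=\Gamma(t_k)$, Proposition 12 gives $\max_{[0,2r_k]}T\ge2r_{k+1}$ for all $k\ge k_0$, where $k_0$ is any sufficiently large index.

Define $m_0=2r_{k_0}$ and $m_{j+1}=\max_{[0,m_j]}T$. Then
$$T([0,m_j])=[0,m_{j+1}],\qquad m_j>m_{j+1}\ge2r_{k_0+j+1}.$$
For each $n$ choose $s_n\in[0,m_0]$ with $T^n(s_n)=m_n$. For $j\le n$ we have $T^j(s_n)>m_{j+1}$, since otherwise $T^n(s_n)\le m_{n+1}<m_n$. A cluster point $s$ of $(s_n)$ therefore satisfies
$$T^j(s)\ge m_{j+1}\ge2r_{k_0+j+1}\qquad\text{for all }j.$$
Finally, $\log r_{k+1}/\log r_k\to q_*$, so $(\log(1/r_k))^{1/k}\to q_*$. Hence the sequence starting at $\Gamma(s)$ satisfies (7). □

**Remark 13.** Neither condition in (15) can be dropped. With $\alpha=1$, the nodes $x^*$ and $x$ make the first step exact. Without continuity, in a finite dimensional strongly regular problem, Brouwer's theorem gives a fixed point $g_2(x)$ of $\Phi(x,\cdot)$, and then $x^+=x^*$ by (10).

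**Remark 14.** The optimal nodes constructed above use $x^*$. They show that the bounds are sharp and are not proposed as algorithms. The negative statements concern the estimate (3), and a bound on the R–order is proved only for (P2).

**Remark 15.** If $G$ is the normal cone map of a convex polyhedron in $\mathbb R^n$, then $(\mathcal H2)$ and $(\mathcal H2')$ are equivalent [5]. See [9] for $C^2$–cone reducible sets. For polyhedral variational inequalities, the positive statements of (ii) and (iv) thus hold under $(\mathcal H1)$ and $(\mathcal H2)$.

**Illustrative Example.** For $p=1$, the bound $4$ in (i) persists for a polynomial $f$. Let $X=\mathbb C$, and let $Y=\mathbb C^2$ with the maximum norm. Put
$$f(z)=(z^2,z^3),\qquad H(w)=2\|w\|+\mathcal R(w_1),\qquad\mathcal R(c)=\{\zeta:\zeta^3=|c|^2c\}.$$
The map $H=G^{-1}$ is $3$–Lipschitz for the Hausdorff distance, so $(\mathcal H1)$, $(\mathcal H2)$ and $(\mathcal H3)$ hold at $x^*=0$. Also $\|w\|\le|z|\le3\|w\|$ for all $z\in H(w)$.

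We claim that, for every pair satisfying (15), every small circle $|x|=r$ contains a point at which all solutions of (6) obey
$$|x^+|\ge\frac{(1-\alpha)^2}{256}\,r^4.\tag{22}$$

Write $s=u+v$ and $\beta=(1-\alpha)^2/16$. The operator $A$ is multiplication by $(s,\,s^2-uv)$, and
$$w:=Ax-f(x)=x\,(s-x,\ s^2-x^2-uv).$$
For small $r$, (6) gives $\|w\|/2\le|y|\le10r^2$, and
$$|x^+|\ge\tfrac12|y|\,|s-y|\ge\tfrac14\|w\|\,|s-y|.\tag{23}$$

Suppose first that $|s|\ge20r^2$ at some point of the circle. There $|s-y|\ge|s|/2$. If $|s-x|\ge\beta r$, then $\|w\|\ge\beta r^2$, and (23) gives (22). Otherwise $|s|\ge(1-\beta)r\ge r/2$, and (15) forces $|u|,|v|\ge(1-\alpha)r/2$. Then $|uv|\ge4\beta r^2$, while $|s^2-x^2|\le3\beta r^2$. Hence $\|w\|\ge\beta r^3$, and (22) follows again.

Suppose now that $|s|<20r^2$ on the whole circle. Then $w=(-x^2,0)+O(r^3)$, and every $y$ lies within $O(r^3)$ of $2r^2+\mathcal R(-x^2)$. Assume that each $x$ admits some $y$ with $|s-y|\le r^2/2$. Then $s-2r^2$ lies within $2r^2/3$ of a point $\zeta(x)\in\mathcal R(-x^2)$. The three points of this set are $\sqrt3\,r^2$ apart, so $\zeta(x)$ is unique and continuous in $x$. This is impossible, since $\zeta^3=-r^4x^2$ has winding number $2$, which is not divisible by $3$.

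Thus at some $x$ every $y$ satisfies $|s-y|>r^2/2$. There (23) gives $|x^+|\ge r^4/16$, which proves (22).
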